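\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\I}{\mathcal I}
\newcommand{\Itrain}{\mathcal I_{\mathrm{train}}}
\newcommand{\Itest}{\mathcal I_{\mathrm{test}}}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}

\title{\bf A Short Proof of the Guarantees for\\ Conformity Score Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets can be made smaller by learning a weighted average of
several scores. Luo and Zhou analyzed the coverage and size of the resulting
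sets using Vapnik--Chervonenkis (VC) theory. We give a short, self-contained
proof. On any finite sample, a thresholded average of $d$ scores can be
recovered from at most $d+1$ linear equations. Conditioning on the observations
in those equations leaves a sum of independent variables, and a single moment
calculation then controls both coverage and size. The argument uses no VC
dimension, Sauer's lemma, random signs, or bounded differences inequality. It
improves the constants and also applies to regression with bounded responses.
The original size bounds need a correction to the oracle level, and one also
needs a rounding term. We prove the corrected bounds and give counterexamples
to the printed ones.
\end{abstract}

\section{Introduction}

Conformal prediction \cite{VGS} turns a score function into prediction sets
with a prescribed coverage probability. The size of the sets depends on the
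score, so it is natural to choose the score from data. Yang and Kuchibhotla
\cite{YK} study selection among several candidates. Luo and Zhou \cite{LZ}
optimize over weighted averages of $d$ scores, under four ways of splitting the
data.

The main result of \cite{LZ}, stated as Lemma~1 and Theorems~1--4 there, is
that learning the weights costs $O(\sqrt{d\log n/n})$ in coverage and gives
nearly the smallest sets available from any weight. Its proof imports four
results from \cite{Wainwright}: the VC dimension of linear threshold functions,
Sauer's lemma, a bound on Rademacher complexity, and a uniform law based on
symmetrization and bounded differences. A union bound over labels and four
preliminary lemmas complete the argument. Our proof differs in three respects.

\begin{enumerate}
\item \textbf{Linear Equations in Place of VC Theory:} We describe each
prediction rule on a doubled sample by at most $d+1$ equations. This one fact
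gives both a short list of candidates and the independence needed to analyze
each of them. None of the four imported results is needed.

\item \textbf{One Calculation for Coverage and Size:} The size of a set,
divided by the number of labels, is the probability that it contains a uniform
random label. The application of Jensen's inequality that introduces the second
sample introduces these labels too, so the union bound over labels disappears.

\item \textbf{No Population Quantiles:} As in constrained empirical risk
minimization \cite{SN,Bai}, we compare the output directly with every feasible
competitor. One chain of inequalities serves all four data splits.
\end{enumerate}

We allow arbitrary weight sets, distributions and tied scores, and we recover
every coverage bound of \cite{LZ}. The size bounds cannot be proved exactly as
printed, because they are false. They subtract the coverage error from the
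oracle's level, whereas Lemma~5 of \cite{LZ}, from which they are deduced, adds
it. We prove them at the level given in that lemma, with the original additive
errors. One hypothesis also needs a rounding term, which our improved constant
absorbs.

Section~\ref{sec:method} recalls the procedure, and Section~\ref{sec:theory}
states the guarantees. Section~\ref{sec:examples} shows why the corrections are
needed. Section~\ref{sec:related} gives the sources of the ideas, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
Appendices~\ref{app:conc}--\ref{app:thm}.

\section{Methodology}\label{sec:method}

\subsection{Weighted Scores and Prediction Sets}

Fix a measurable vector of scores $s(x,y)\in\R^d$, where $y\in[K]$, and a
nonempty set of weights $\W\subseteq\R^d$. A weight $w$ and a threshold
$q\in\R$ define the prediction set
\[
C_{w,q}(x)=\{y\in[K]:\langle w,s(x,y)\rangle\ge q\},
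\]
which shrinks as $q$ increases. Its coverage and size, in the population and on
the observations indexed by $\I$, are
\begin{align*}
c(w,q)&=\PP\big(Y\in C_{w,q}(X)\big), &
c_\I(w,q)&=\frac1{|\I|}\sum_{i\in\I}\one\{Y_i\in C_{w,q}(X_i)\},\\
\ell(w,q)&=\E\,|C_{w,q}(X)|, &
\ell_\I(w,q)&=\frac1{|\I|}\sum_{i\in\I}|C_{w,q}(X_i)|.
\end{align*}

\subsection{Choosing the Weight and the Threshold}

The procedure of \cite{LZ} uses index sets $\I_1,\I_2,\I_3$ of sizes
$n_1,n_2,n_3$ and levels $\alpha,\alpha'\in(0,1)$. Put
\[
k_1=\lceil(n_1+1)(1-\alpha')\rceil,\qquad
k_3=\lceil(n_3+1)(1-\alpha)\rceil,\qquad \tau_j=k_j/n_j .
\]
For $j=1,3$, the procedure requires $k_j\le n_j$ and takes $Q_j(w)$ to be the
$k_j$-th largest of the scores $\langle w,s(X_i,Y_i)\rangle$,
$i\in\I_j$.\footnote{The algorithms in \cite{LZ} say ``smallest''. Their proofs
use the largest, as is required for upper level sets.} With or without ties,
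\begin{equation}\label{eq:quantile}
c_{\I_j}(w,q)\ge\tau_j\quad\Longleftrightarrow\quad q\le Q_j(w).
\end{equation}
The output is $\hat C=C_{\hat w,\hat q}$, where
\begin{equation}\label{eq:alg}
\hat w\in\argmin_{w\in\W}\ \ell_{\I_2}\big(w,Q_1(w)\big),
\qquad \hat q=Q_3(\hat w).
\end{equation}
The objective takes finitely many values, so a minimizer exists. It may be
chosen by any measurable rule based on the data in $\I_1\cup\I_2$.

\subsection{Data Splitting}

The four variants use the training set $\Itrain$ and the test set $\Itest$ as
follows. In the last three, $\alpha'=\alpha$.
\begin{itemize}
\item[(a)] Validity first (VFCP): $\I_1=\I_2\subset\Itrain$ and
$\I_3=\Itrain\setminus\I_1$.
\item[(b)] Efficiency first (EFCP): $\I_1=\I_2=\I_3=\Itrain$.
\item[(c)] Data leakage (DLCP): $\I_1=\I_3=\Itrain$ and $\I_2=\Itest$.
\item[(d)] DLCP+: $\I_1=\I_3=\Itrain$ and $\I_2=\Itrain\cup\Itest$.
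\end{itemize}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Overview of the Results}

\textbf{Validity:} For VFCP we bound the marginal coverage probability. For the
other variants we bound $c(\hat w,\hat q)$, the coverage of a fresh observation
given the data, and $c_{\Itest}(\hat w,\hat q)$, the covered fraction of the
test set.

\textbf{Efficiency:} The benchmark at coverage level $\beta$ is
\[
L^*(\beta)=\inf\{\ell(w,q): w\in\W,\ q\in\R,\ c(w,q)\ge\beta\},
\]
with $L^*(\beta)=K$ if no pair is feasible. This is the oracle size
$\E|\hat C^*_\beta(X)|$ of \cite{LZ} whenever their oracle exists. We do not
need the infimum to be attained.

\subsection{Results by Sample Compression}

We use the same two events as \cite{LZ}:
\[
\Omega(\I,\eta)=\Big\{\sup_{w,q}|c_\I(w,q)-c(w,q)|\le\eta\Big\},\qquad
\Gamma(\I,\xi)=\Big\{\sup_{w,q}|\ell_\I(w,q)-\ell(w,q)|\le\xi\Big\},
\]
where the suprema run over all of $\R^d\times\R$.\footnote{They are measurable
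because rational parameters suffice: if $\|w_m-w\|\le m^{-2}$ and
$q_m\in[q-2/m,\,q-1/m]$, then for each $x$ we eventually have
$C_{w_m,q_m}(x)=C_{w,q}(x)$.}

\begin{lemma}\label{lem:conc}
Let $\I$ index $n\ge1$ i.i.d.\ observations, let $\delta\ge0$, and put
\[
r=3\sqrt{\frac{(d+1)\log(n+1)}{n}}+\delta .
\]
\begin{itemize}
\item[(a)] The event $\Omega(\I,r)$ has probability at least $1-e^{-n\delta^2}$.
\item[(b)] The event $\Gamma(\I,Kr)$ has probability at least $1-e^{-n\delta^2}$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:conc}. The lemma implies Lemma~1 of
\cite{LZ}, which has $8$ in place of $3$ and $e^{-n\delta^2/2}$ in place of
$e^{-n\delta^2}$.

\begin{remark}
Luo and Zhou leave regression open because of their union bound over labels.
Suppose that size is measured by a measure $\mu$ of total mass $K\in(0,\infty)$,
such as length on a bounded interval. Drawing the labels $U_i$ in
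Appendix~\ref{app:conc} from $\mu/K$ proves Lemma~\ref{lem:conc} with no other
change. The theorems below then hold whenever \eqref{eq:alg} has a measurable
minimizer.
\end{remark}

\subsection{Consistency of VFCP}

\begin{theorem}\label{thm:VF}
Consider VFCP.
\begin{itemize}
\item[(a)] If the observations in $\I_3\cup\Itest$ are exchangeable given those
in $\I_1$, then every test pair $(X,Y)$ satisfies
$\PP(Y\in\hat C(X))\ge1-\alpha$.
\item[(b)] Suppose that
\begin{equation}\label{eq:gap}
\tau_1-\eta_1-\eta_3\ge(1+1/n_3)(1-\alpha).
\end{equation}
On $\Omega(\I_1,\eta_1)\cap\Omega(\I_3,\eta_3)\cap\Gamma(\I_2,\xi_2)$ we have
\[
\ell(\hat w,\hat q)\le L^*(\tau_1+\eta_1)+2\xi_2 .
\]
\end{itemize}
\end{theorem}

The hypothesis of (a) holds when the observations in $\I_3\cup\Itest$ are
exchangeable and independent of those in $\I_1$, as assumed in Lemma~2 of
\cite{LZ}. Since $\tau_1\ge(1+1/n_1)(1-\alpha')$, their condition
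$\alpha'+\eta_1+\eta_3\le\alpha$ implies \eqref{eq:gap} when $n_1\le n_3$. For
arbitrary sample sizes, it is enough that
\begin{equation}\label{eq:round}
\alpha'+\eta_1+\eta_3+1/n_3\le\alpha .
\end{equation}

\subsection{Consistency of EFCP, DLCP and DLCP+}

These variants share the value $\tau=\tau_1=\tau_3$ and differ only in $\I_2$.

\begin{theorem}\label{thm:rest}
Consider EFCP, DLCP or DLCP+, and suppose that $\Omega(\Itrain,\eta)$ holds.
\begin{itemize}
\item[(a)] We have $c(\hat w,\hat q)\ge\tau-\eta$. If
$\Omega(\Itest,\eta_{\mathrm{test}})$ also holds, then
\[
c_{\Itest}(\hat w,\hat q)\ge\tau-\eta-\eta_{\mathrm{test}} .
\]
\item[(b)] If $\Gamma(\I_2,\xi_2)$ holds, then
\[
\ell_{\I_2}(\hat w,\hat q)\le L^*(\tau+\eta)+\xi_2
\qquad\text{and}\qquad
\ell(\hat w,\hat q)\le L^*(\tau+\eta)+2\xi_2 .
\]
\end{itemize}
\end{theorem}

With the corrected oracle level, Theorem~2 of \cite{LZ} (EFCP) consists of the
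bounds on $c$ and $\ell$. Their Theorem~3 (DLCP) consists of the bounds on
$c_{\Itest}$ and $\ell_{\I_2}$, and their Theorem~4 (DLCP+) of the bounds on
$c_{\Itest}$ and $\ell$. Both of our theorems are proved in
Appendices~\ref{app:prelim} and~\ref{app:thm}.

\subsection{Conclusion of Theoretical Results}

For i.i.d.\ data and $\varepsilon\in(0,1)$, apply Lemma~\ref{lem:conc} to each
index set $\I$ with $\delta=\sqrt{\log(3/\varepsilon)/|\I|}$. Each theorem
involves three events, and these hold together with probability at least
$1-\varepsilon$. The errors in the coverage level are of order
$\sqrt{(d\log n+\log(1/\varepsilon))/n}$, where $n$ is the relevant sample
size. The errors in size are $K$ times as large.

For a given $\delta$, the radius in Lemma~1 of \cite{LZ} exceeds ours by
$5\sqrt{(d+1)\log(n+1)/n}\ge1/n$. So if $\alpha'$ satisfies their condition
with their radii, it satisfies \eqref{eq:round} with ours. The rounding term
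therefore costs nothing in the high-probability result.

\section{Counterexamples}\label{sec:examples}

One distribution explains both corrections. Let $K=3$, let $X$ be constant, and
let $Y$ be uniform on $\{1,2\}$. Take
$s(x,y)=(\one\{y=1\},\one\{y\le2\})$ and $\W=\{e_1,e_2\}$. After calibration,
$e_1$ gives $\{1\}$ or $\{1,2,3\}$, while $e_2$ always gives $\{1,2\}$. The
event $\Gamma(\I,0)$ always holds. The benchmark $L^*(\beta)$ equals $1$ on
$(0,1/2]$ and $2$ on $(1/2,1]$.

\subsection{The Oracle Level}

Theorems~1--4 of \cite{LZ} print the oracle level as
$\lceil(n_3+1)(1-\alpha')\rceil/n_3-\eta_3$. Set every $\eta$ to $1/8$, every
$\xi$ to $0$, and $\alpha'=1/2$. Take $\alpha=3/4$ for VFCP and $\alpha=1/2$
otherwise. As the sample sizes grow, all the $\Omega$ events hold with
probability tending to one, and the printed level tends to $3/8$. The printed
bounds then assert that the output has size at most $1$.

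With probability at least $1/2$, however, at most half of the labels in $\I_1$
equal $1$. Since $k_1>n_1/2$, the weight $e_1$ then gives size $3$. So $e_2$ is
selected and the output has size $2$, contradicting all four printed size
bounds.

\subsection{The Rounding Term}

In VFCP, take $n_1=4$, $n_3=2$ and $\alpha=\alpha'=3/5$, so that $k_1=k_3=2$.
Suppose that exactly half of the labels in each sample equal $1$. The $\Omega$
events hold with $\eta_1=\eta_3=0$, and $\alpha'+\eta_1+\eta_3\le\alpha$. The
weight $e_1$ gives $\{1\}$ on $\I_1$ and is selected. Calibration on $\I_3$ then
returns all three labels, which exceeds $L^*(\beta)$ for every $\beta\le1$.

\section{Related Work}\label{sec:related}

The procedure and the form of the guarantees are due to Luo and Zhou \cite{LZ},
building on \cite{YK}. The comparison in Lemma~\ref{lem:size} is the usual one
for constrained empirical risk minimization; see Scott and Nowak \cite{SN} and,
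for conformal prediction, Bai et al.\ \cite{Bai}. Those papers also rely on VC
or Rademacher bounds for infinite classes. The rank argument for
Theorem~\ref{thm:VF}(a) is standard \cite{VGS}.

The second sample goes back to Vapnik and Chervonenkis \cite{VC}. The closest
direct proofs of uniform bounds that we know are those of Catoni \cite{Catoni}
and Portier \cite{Portier}, who use Jensen's inequality and exponential moments
as we do. Their candidates are the patterns that the class induces on the
enlarged sample. As this collection is random, they average over swaps or
permutations that preserve it, and then invoke a separate bound on the number
of patterns. Their inequalities cover general classes and adapt to the
variance. For linear rules, Proposition~\ref{prop:code} replaces both steps:
our candidates are indexed by a fixed set, and each depends on at most $d+1$
observations.

Proposition~\ref{prop:code} is a form of the support vector property of optimal
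hyperplanes \cite{Vapnik}. Conditioning on the few observations that determine
a rule is the sample compression argument of Littlestone and Warmuth
\cite{LW}; see also \cite{FW}, and \cite[Chapter~4]{DGL} for hyperplanes
through data points. That argument controls the reconstructed rule, which need
not agree with $\hat C$ outside the sample. This is why we compress the doubled
sample. Compression and double sampling also appear together in \cite{HW}, and
L\"utzow et al.\ \cite{Lutzow} use support constraints to calibrate a different
conformal procedure.

Reading set size as the probability of covering a random label is a known
device; see, for example, \cite[Section~4]{TBR}. Portier \cite{Portier}
similarly writes a bounded function as an average of indicators. Our
contribution is the combination of these ideas into a short proof of the
guarantees of \cite{LZ}, together with the corrections above.

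\section{Conclusion and Discussion}\label{sec:conclusion}

The guarantees for score averaging follow from one fact about linear
inequalities, one exponential moment, and the definition of $\hat w$. The
labels enter only through the total mass of the size measure. For unbounded
responses that mass is infinite, and the argument would need an assumption on
the tails of the set sizes.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Put $D=d+1$, $\theta=(w,q)$, $z(x,y)=(s(x,y),-1)$ and
$h_\theta(z)=\one\{\langle\theta,z\rangle\ge0\}$. Thus
$h_\theta(z(x,y))=\one\{y\in C_{w,q}(x)\}$.

\subsection{Describing a Rule by Linear Equations}

A \emph{code} is a set $\sigma\subseteq[2n]\times\{0,-1\}$ with at most $D$
elements. There are at most $(4n+1)^D$ codes. Given
$z_1,\dots,z_{2n}\in\R^D$, let $\theta_\sigma$ be the solution $u$ of least
Euclidean norm of
\[
\langle u,z_i\rangle=b\qquad\text{for all }(i,b)\in\sigma,
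\]
or $0$ if there is no solution. It is a measurable function of the points $z_i$
named in $\sigma$, and of no others.

\begin{prop}\label{prop:code}
For every $\theta\in\R^D$ there is a code $\sigma$ with
$h_{\theta_\sigma}(z_i)=h_\theta(z_i)$ for all $i\in[2n]$.
\end{prop}

\begin{proof}
Require $\langle u,z_i\rangle\ge0$ when $h_\theta(z_i)=1$, and
$\langle u,z_i\rangle\le-1$ otherwise. A large positive multiple of $\theta$ is
feasible, so there is a feasible $u$ of least norm. Let $A$ be the affine space
defined by the constraints that hold with equality at $u$. Then $u$ also has
least norm in $A$, since a small step toward a shorter point of $A$ would stay
feasible and reduce the norm. At most $D$ of these equations suffice to define
$A$. They form a code with $\theta_\sigma=u$.
\end{proof}

\subsection{Proof of the Lemma}

Write $\I=[n]$. Independently draw $n$ further observations $(X_i,Y_i)$,
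$n<i\le2n$, and uniform labels $U_1,\dots,U_{2n}\in[K]$. Let $\E'$ denote
expectation over these added variables. Set $Z_i=z(X_i,Y_i)$ for part (a) and
$Z_i=z(X_i,U_i)$ for part (b). In either case $Z_1,\dots,Z_{2n}$ are i.i.d.
Define
\[
S(\theta)=\sum_{i=1}^n\big(h_\theta(Z_i)-h_\theta(Z_{n+i})\big),
\qquad
\Delta=\frac1n\sup_\theta|\E'S(\theta)| .
\]
The function $\E'S/n$ equals $c_\I-c$ in part (a) and $(\ell_\I-\ell)/K$ in
part (b). So both parts assert that $\PP(\Delta>r)\le e^{-n\delta^2}$. Since
$\Delta\le1$, we may assume $r\le1$.

Apply Proposition~\ref{prop:code} to $Z_1,\dots,Z_{2n}$. Every $S(\theta)$
equals some $S(\theta_\sigma)$, so for $\lambda>0$ Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e^{\lambda n\Delta}
\le\sup_\theta\E'e^{\lambda|S(\theta)|}
\le\sum_\sigma\E'e^{\lambda|S(\theta_\sigma)|}.
\end{equation}

Fix a code $\sigma$, and condition on those pairs $(Z_i,Z_{n+i})$ that contain
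an index named in $\sigma$. This fixes $\theta_\sigma$, and these pairs
contribute at most $D$ to $|S(\theta_\sigma)|$. The other terms are
independent. Each is a difference $B-B'$ of independent Bernoulli variables
with a common mean $p$, for which
\[
\E e^{\pm\lambda(B-B')}=1+2p(1-p)(\cosh\lambda-1)
\le\cosh^2(\lambda/2)\le e^{\lambda^2/4}.
\]
Using $e^{|t|}\le e^t+e^{-t}$, we obtain
$\E e^{\lambda|S(\theta_\sigma)|}\le2e^{\lambda D+n\lambda^2/4}$.

Now take expectations in \eqref{eq:jensen} and apply Markov's inequality with
$\lambda=2r\le2$:
\[
\PP(\Delta>r)\le2(4n+1)^De^{2D}e^{-nr^2}
\le(n+1)^{7D}e^{-nr^2}\le e^{-n\delta^2}.
\]
The second step uses $2e^2(4n+1)\le64(n+1)\le(n+1)^7$, and the third uses
$nr^2\ge9D\log(n+1)+n\delta^2$. \qed

\section{A Preliminary Lemma for the Theorems}\label{app:prelim}

\begin{lemma}\label{lem:size}
If $\Omega(\I_1,\eta_1)$ and $\Gamma(\I_2,\xi_2)$ hold and
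$\hat q\ge Q_1(\hat w)$, then
\[
\ell(\hat w,\hat q)-\xi_2\le\ell_{\I_2}(\hat w,\hat q)
\le L^*(\tau_1+\eta_1)+\xi_2 .
\]
\end{lemma}

\begin{proof}
The first inequality is part of $\Gamma(\I_2,\xi_2)$. For the second, take any
$w\in\W$ and $q$ with $c(w,q)\ge\tau_1+\eta_1$; if there are none, the bound is
trivial. Then $c_{\I_1}(w,q)\ge\tau_1$, so $q\le Q_1(w)$ by
\eqref{eq:quantile}. By monotonicity in the threshold and the choice of
$\hat w$,
\[
\ell_{\I_2}(\hat w,\hat q)
\le\ell_{\I_2}\big(\hat w,Q_1(\hat w)\big)
\le\ell_{\I_2}\big(w,Q_1(w)\big)
\le\ell_{\I_2}(w,q)
\le\ell(w,q)+\xi_2 .
\]
Take the infimum over $(w,q)$.
\end{proof}

\section{Proof of the Theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:VF}}

(a) Condition on the data in $\I_1$, which fixes $\hat w$. The $n_3$
calibration scores and the test score are exchangeable. Call one of these
scores \emph{high} if fewer than $k_3$ of the others strictly exceed it. At
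least $k_3$ scores are high, and the test label is covered exactly when its
score is high. This has probability at least $k_3/(n_3+1)\ge1-\alpha$.

(b) Let $q=Q_1(\hat w)$. The two $\Omega$ events, \eqref{eq:quantile} and
\eqref{eq:gap} give
\[
n_3\,c_{\I_3}(\hat w,q)\ge n_3(\tau_1-\eta_1-\eta_3)\ge(n_3+1)(1-\alpha).
\]
The left side is an integer, so it is at least $k_3$. Hence $q\le\hat q$ by
\eqref{eq:quantile}, and Lemma~\ref{lem:size} applies. \qed

\subsection{Proof of Theorem~\ref{thm:rest}}

By \eqref{eq:quantile}, $c_{\Itrain}(\hat w,\hat q)\ge\tau$. Passing to $c$
loses at most $\eta$, and passing on to $c_{\Itest}$ loses at most
$\eta_{\mathrm{test}}$. This proves (a). Since $\hat q=Q_1(\hat w)$, part (b)
is Lemma~\ref{lem:size}. \qed

\begin{remark}
As in the proof of Theorem~4 of \cite{LZ}, the expected size
$\ell(\hat w,\hat q)$ refers to a fresh observation. For i.i.d.\ data, a test
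point $X_j$ that was used in selection does at least as well on average. Write
$C_w=C_{w,Q_1(w)}$, so that $\hat w$ minimizes $F(w)+|C_w(X_j)|$ for a function
$F$ not involving observation $j$. Let $w'$ be the weight selected when that
observation is replaced by an independent copy. Then
$F(\hat w)+|\hat C(X_j)|\le F(w')+|C_{w'}(X_j)|$ and
$\E F(\hat w)=\E F(w')$. Hence $\E|\hat C(X_j)|\le\E\,\ell(\hat w,\hat q)$.
\end{remark}

\end{document}
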